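\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bx}{\boldsymbol{\xi}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\vertiii}[1]{|\kern-0.25ex|\kern-0.25ex|#1|\kern-0.25ex|\kern-0.25ex|}
\newcommand{\step}[1]{\medskip\noindent{\it #1}}

\begin{document}

\title{\textbf{For generic non-Lipschitz activations\\ the echo state property forces finite memory}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gonon and Ortega proved that echo state networks with the echo state and the fading memory properties are universal for uniformly bounded inputs when the activation is bounded, non-constant, and Lipschitz. Their networks contain no feedback. Their theorem remains true for merely continuous activations, and this note shows that in that generality the absence of feedback is unavoidable. Fix any modulus of continuity weaker than Lipschitz. For a Baire generic bounded activation with that modulus, and also for a generic squashing function, every network with $N$ neurons and the echo state property has the same filter as a network with $N$ neurons and no feedback. It therefore remembers at most $N$ inputs, whatever its weights. Such activations exist arbitrarily close to $\tanh$. With any of them, a network with the echo state property needs at least $\epsilon^{-2}-O(1)$ neurons to approximate a certain single $\tanh$ neuron within $\epsilon$. The reduction to networks without feedback fails for every bounded non-constant Lipschitz activation.
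\end{abstract}

\section{The problem}

\paragraph{Main goal.}
This note asks how far the universality theorem for echo state networks (ESNs) in \cite{GO} can be improved in two respects: its activation function is assumed to be Lipschitz, and its approximating networks use a delay line instead of feedback. The Lipschitz hypothesis can be replaced by continuity. The main result, in Section~\ref{result}, shows that after any weakening of the Lipschitz modulus, feedback gives nothing for a generic activation if the echo state property is required.

\paragraph{Context and motivation.}
Grigoryeva and Ortega \cite{GrO} proved that ESNs with a continuous squashing function approximate all fading memory filters with uniformly bounded inputs. Their networks need not have the echo state property (ESP), that is, an input may have several solutions. Gonon and Ortega \cite{GO} obtained approximants with the ESP and the fading memory property by using a strictly triangular reservoir matrix. Such a network spends at least one neuron on each time step that it remembers. A single neuron with feedback can have infinite memory, so it is natural to look for a more economical construction.

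The standard criteria that give the ESP in the presence of feedback compare the reservoir matrix with a bound on the slopes of the activation. This is the case for the contraction condition in \cite{J,GrO}, for its refinements \cite{BY,YJK}, and for the matrix inequalities in \cite{RWM}. In the other direction, Jaeger \cite{J} observed that an unstable equilibrium rules out the ESP for $\tanh$ networks, and \cite{YJK} contains further counterexamples. These results leave open whether, for an arbitrary continuous activation, some choice of weights gives both the ESP and infinite memory.

It is classical that generic continuous functions are irregular \cite{Ba} and that generic continuous dynamics are complicated at small scales \cite{AHK}. The difficulty here is the order of the quantifiers. A single function of one variable is fixed first, and the weights are chosen afterwards. They can confine the neurons to any small intervals, and they can combine several neurons in an attempt to cancel the irregularities. {\it We show that, for a generic activation with any prescribed modulus of continuity weaker than Lipschitz, no choice succeeds: every ESN with the echo state property has the same filter as a strictly triangular one of the same size.} This applies, in particular, to a generic squashing function in the class used in \cite{GrO}.

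The proof merges redundant neurons by means of a linear independence statement, an idea taken from the theory of network identifiability \cite{Su,AS,Fe}. It then produces an unstable equilibrium, as in \cite{J}. A genericity argument in the spirit of structural controllability \cite{Lin} shows that the instability reaches the output.

\section{The result}
\label{result}

We follow the notation in \cite{GO}. For $M>0$, let $K_M$ be the set of sequences $\mathbf z\in(\R^d)^{\mathbb Z_-}$ with $\|\mathbf z_t\|\le M$ for all $t$, with the product topology. A causal and time-invariant filter $U$ has the fading memory property when its functional $H_U(\mathbf z):=U(\mathbf z)_0$ is continuous. We write $\vertiii{U}_\infty:=\sup_{\mathbf z,t}\|U(\mathbf z)_t\|$. An ESN with $N$ neurons is a system
\begin{equation}
\label{esn}
\mathbf x_t=\bs(A\mathbf x_{t-1}+C\mathbf z_t+\bz),\qquad \mathbf y_t=W\mathbf x_t,\qquad t\in\mathbb Z_-,
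\end{equation}
where $A\in\mathbb M_{N,N}$, $C\in\mathbb M_{N,d}$, $\bz\in\R^N$, $W\in\mathbb M_{m,N}$, and $\bs$ applies a bounded continuous function $\sigma$ to each component. By compactness, every input has at least one solution $\mathbf x$. The network has the ESP if every $\mathbf z\in K_M$ has exactly one. It has {\it unique outputs} if all the solutions for the same $\mathbf z\in K_M$ give the same $\mathbf y$. This weaker condition is all that is needed to define the filter $U_{\rm ESN}$.

The graph of $A$ has an edge $j\to i$ whenever $A_{ij}\ne0$. We call $A$, and the network, {\it acyclic} if this graph has no directed cycle, with loops counted as cycles. Equivalently, $A$ is strictly lower triangular after a relabeling of the neurons. In that case $\mathbf x_t$ is a continuous function of $\mathbf z_{t-N+1},\ldots,\mathbf z_t$, so the network has the echo state and the fading memory properties.

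A {\it modulus weaker than Lipschitz} is a non-decreasing unbounded function $\omega:(0,\infty)\to(0,\infty]$ such that
\begin{equation}
\label{omega}
\lim_{h\to0}\omega(h)/h=\infty.
\end{equation}
Examples are $h^\alpha$ with $0<\alpha<1$, $h\log(e+1/h)$, and $\omega\equiv\infty$. Let $\mathcal B_\omega$ be the set of bounded uniformly continuous functions with $|\sigma(x)-\sigma(x')|\le\omega(|x-x'|)$ for $x\ne x'$. Let $\mathcal S_\omega\subset\mathcal B_\omega$ consist of the squashing functions, that is, the non-decreasing ones with limits $\pm1$ at $\pm\infty$. Both sets are complete in the uniform metric.

\begin{theorem}[Acyclic networks suffice and are generically necessary]
\label{main}
\leavevmode
\begin{enumerate}
\item[\rm(i)] If $\sigma$ is bounded, continuous, and non-constant, then every causal and time-invariant fading memory filter on $K_M$ is a uniform limit of filters of acyclic ESNs with activation $\sigma$.
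\end{enumerate}
Moreover, there is a set $\mathcal R$ of such activations that meets each of $\mathcal B_\omega$ and $\mathcal S_\omega$ in a dense $G_\delta$ subset, for every modulus $\omega$ weaker than Lipschitz, and has the following properties. For every $\sigma\in\mathcal R$, all $d,m,N\in\mathbb N$, all $M>0$, and all weights in \eqref{esn}:
\begin{enumerate}
\item[\rm(ii)] If the network has unique outputs, in particular if it has the ESP, then its filter is that of an acyclic ESN with $N$ neurons and activation $\sigma$. Hence $\mathbf y_t$ depends only on $\mathbf z_{t-N+1},\ldots,\mathbf z_t$.
\item[\rm(iii)] If the rows of $C$ are non-zero and pairwise distinct, then the network has the ESP if and only if $A$ is acyclic.
\end{enumerate}
\end{theorem}

Part (i) is a routine modification of \cite{GO}, and the new content is in (ii) and (iii). The choice $\omega(h)=h\log(e+1/h)$ shows that $\mathcal R$ contains squashing functions that are H\"older of every order less than one and arbitrarily close to $\tanh$ in the uniform metric. Part (iii) applies however small the entries of $A$ are. It needs some hypothesis on $C$: two neurons that both compute $\sigma(x^1_{t-1}-x^2_{t-1}+z_t)$ form a network with cycles and with the ESP, for every $\sigma$.

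\bigskip
\noindent{\bf Proof.\ }
We begin with (i). The proof in \cite{GO} approximates $H_U$ within $2\epsilon/3$ by a network $\Phi(\mathbf z_{-K},\ldots,\mathbf z_0)$ with one hidden layer, where we may take $K\ge1$. It then passes each $\mathbf z_{-j}$ through $j$ such networks that are close to the identity, and realizes the result with a strictly triangular matrix $A$. Both approximations use \cite[Theorem 2]{H}, by which networks with one hidden layer are dense in the continuous functions on a compact set whenever $\sigma$ is bounded, continuous, and non-constant. The Lipschitz constant only serves to control the effect of the inexact identities. Instead, use uniform continuity to choose $\delta\in(0,1)$ such that moving each argument by at most $\delta$, within the ball of radius $M+1$, changes $\Phi$ by less than $\epsilon/3$. Take a network within $\delta/K$ of the identity on that ball. Its first $K$ iterates are within $\delta$ of the identity on the ball of radius $M$, and (i) follows.

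To prove (ii) and (iii), we use activations that are extremely close to piecewise affine functions whose slopes in different places have very different sizes. No fixed polynomial in these slopes can vanish, and this rules out cancellations for all weights at once.

\step{Step 1: the set $\mathcal R$.}
For $n\ge2$, divide $[-n,n]$ into $2n^2$ closed {\it cells} of length $1/n$, numbered from left to right, and put $\kappa_\nu:=n^{n^\nu}$ for $\nu=1,\ldots,2n^2$. An {\it $n$-staircase} is a continuous function $\tau:[-n,n]\to\R$, together with a subdivision of each cell into finitely many closed intervals called {\it pieces}, such that:
\begin{itemize}
\item on each piece of cell $\nu$, the function $\tau$ is affine with slope $\pm\kappa_\nu$ (a {\it steep} piece) or $1/\kappa_\nu$;
\item every cell contains a steep piece.
\end{itemize}
Its {\it width} $w$ is the minimum of $1/\kappa_{2n^2}$ and the lengths of the pieces. Thus $w\le n^{-n}$, there are at most $w^{-2}$ pieces, and all slopes have absolute value in $[w,1/w]$. Let $\mathcal R$ be the set of bounded continuous $\sigma$ such that, for infinitely many $n$, some $n$-staircase satisfies
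\begin{equation}
\label{rough}
\sup_{x\in[-n,n]}|\sigma(x)-\tau(x)|<w^n.
\end{equation}
Such functions are non-constant, since $\tau$ varies by more than $2w^n$ on a steep piece.

For each $n_0$, the functions that satisfy \eqref{rough} for some $n\ge n_0$ and some $\tau$ form an open set. By Baire's theorem it suffices to show that this set is dense in $\mathcal B_\omega$ and in $\mathcal S_\omega$. By \eqref{omega} and the unboundedness of $\omega$, there is an $R\ge1$ such that $\tanh(\cdot/R)$ has modulus $\omega/2$. Given $\sigma$ in either space, put
\[
g:=(1-2\theta)\,\sigma*\varphi+2\theta\tanh(\cdot/R),
\]
where $\theta>0$ is small and $\varphi$ is a smooth probability density supported near zero. Then $g$ lies in the same space, is as close to $\sigma$ as we wish, has bounded derivative, and has modulus $(1-\theta)\omega$. Fix $n\ge n_0$ so large that $|g'|<n^n$. In the squashing case $g'\ge(2\theta/R)e^{-2n}$ on $[-n,n]$, so we may also assume that $g'>n^{-n}$ there.

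Split each cell into $P$ equal intervals. On each interval in cell $\nu$, replace $g$ by a continuous function with two affine pieces and the same endpoint values. Use the slopes $\kappa_\nu$ and $1/\kappa_\nu$ for $\mathcal S_\omega$, and the slopes $\pm\kappa_\nu$ for $\mathcal B_\omega$. This is possible because the mean slope of $g$ lies strictly between the two. The resulting function $g_P$ is an $n$-staircase on $[-n,n]$ and equals $g$ elsewhere. The difference $g_P-g$ has a Lipschitz constant independent of $P$ and tends uniformly to zero as $P\to\infty$. By \eqref{omega}, it has modulus $\theta\omega$ for large $P$. Hence $g_P$ belongs to the space under consideration, which proves density.

\step{Step 2: a continuum of equilibria.}
From now on fix $\sigma\in\mathcal R$ and a network \eqref{esn} with unique outputs. Let $C_i$ be the rows of $C$. By avoiding finitely many hyperplanes, choose $\mathbf v\in\R^d$ with $\|\mathbf v\|=M$ such that
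\begin{equation}
\label{direction}
C_i\mathbf v=0\ \Longrightarrow\ C_i=0,\qquad C_i\mathbf v=C_j\mathbf v\ \Longrightarrow\ C_i=C_j.
\end{equation}
By a {\it continuum} we mean a compact connected set with more than one point. Browder's theorem \cite{Br} states that, if $X\subset\R^N$ is non-empty, compact, and convex and $F:[0,1]\times X\to X$ is continuous, then some connected component of $\{(u,\mathbf x):F(u,\mathbf x)=\mathbf x\}$ meets both $u=0$ and $u=1$. It gives a continuum $\mathcal C$ of pairs $(u,\mathbf x)$ such that
\[
\mathbf x=\bs(\mathbf p),\qquad\text{where }\mathbf p:=A\mathbf x+uC\mathbf v+\bz.
\]
These are equilibria for the constant inputs $u\mathbf v$. We regard $u,p_1,\ldots,p_N$ as continuous functions on $\mathcal C$. Together they separate its points.

Every point of a continuum lies in subcontinua of arbitrarily small diameter \cite[Corollary 5.5]{Na}. If $p_i$ and $p_j$ differ at some point, we can therefore pass to a subcontinuum on which their ranges are disjoint. After treating each pair in turn, we may assume that any two of the $p_i$ either coincide on $\mathcal C$ or have disjoint ranges.

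Let $q_1<\cdots<q_k$ be the distinct non-constant functions among the $p_i$, where $k=0$ is allowed. Their ranges are disjoint compact intervals of positive length. Collecting terms gives, on $\mathcal C$,
\begin{equation}
\label{collect}
p_i=\sum_{l=1}^k\widetilde A_{il}\,\sigma(q_l)+u\,C_i\mathbf v+\widetilde\zeta_i,\qquad
\widetilde A_{il}:=\sum_{j:\,p_j=q_l}A_{ij},\qquad
\widetilde\zeta_i:=\zeta_i+\sum_{j:\,p_j\text{ constant}}A_{ij}\sigma(p_j).
\end{equation}
For each $l$ select one index $i$ with $p_i=q_l$. The selected rows of $\widetilde A$, $C$, and $\widetilde{\bz}$ form $B\in\mathbb M_{k,k}$, $C'\in\mathbb M_{k,d}$, and $\bb\in\R^k$. With $\mathbf b:=C'\mathbf v$, we have
\begin{equation}
\label{equil}
\mathbf q=B\bs(\mathbf q)+u\mathbf b+\bb\qquad\text{on }\mathcal C.
\end{equation}

In what follows, $n$ is a sufficiently large integer for which \eqref{rough} holds, and $\tau$ and $w$ are the corresponding staircase and width. The letter $c$ denotes positive constants that may change from line to line. They depend on the network and on $\mathcal C$, but not on $n$. Since $w\to0$, constant factors can be absorbed into powers of $w$.

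For large $n$ the ranges of the $q_l$ lie in $(-n,n)$, each of them contains a cell, and no cell meets two of them. Call $\mathbf s\in\R^k$ {\it admissible} if each $s_l$ is the slope of $\tau$ on a piece that meets the range of $q_l$. Then
\begin{equation}
\label{logs}
\log_n|s_l|=\pm n^{\nu_l}\qquad\text{with }1\le\nu_1<\cdots<\nu_k.
\end{equation}
Consider two fixed distinct monomials in $\mathbf s$, and let $l$ be the largest index at which their exponents differ. The base $n$ logarithms of their absolute values differ by at least $n^{\nu_l}-cn^{\nu_l-1}\ge1$. Thus, {\it among finitely many fixed monomials, the largest one at an admissible $\mathbf s$ exceeds all the others in absolute value by a factor of at least $n$.} A fixed non-zero polynomial is consequently $1+O(1/n)$ times one of its terms. It follows that every fixed non-zero rational function $Q\in\R(s_1,\ldots,s_k)$ satisfies
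\begin{equation}
\label{nocancel}
w^{c}\le|Q(\mathbf s)|\le w^{-c}\qquad\text{for all admissible }\mathbf s.
\end{equation}
Here $c$ and the threshold for $n$ also depend on $Q$.

\step{Step 3: the functions $1,u,\sigma(q_1),\ldots,\sigma(q_k)$ are linearly independent on $\mathcal C$.}
Put $D:=\operatorname{diag}(\mathbf s)$. The polynomial $\det(I-DB)$ has constant term one, so
\[
\mathbf Y(\mathbf s):=(I-DB)^{-1}D\mathbf b
\]
is a vector of rational functions. To an expression $f=\ba\cdot\bs(\mathbf q)+\alpha_0u+\mathrm{const}$ with fixed coefficients we attach the rational function $\rho_f:=\ba\cdot\mathbf Y+\alpha_0$.

Cover $\mathcal C$ by at most $w^{-2k}$ {\it patches}, on each of which every $q_l$ stays in a single piece. Each non-empty patch has an admissible vector of slopes $\mathbf s$. Let $\Delta$ denote the difference between the values at two points of the same patch. By \eqref{rough} and \eqref{equil},
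\[
\Delta\bs(\mathbf q)=D\,\Delta\mathbf q+O(w^n)=DB\,\Delta\bs(\mathbf q)+D\mathbf b\,\Delta u+O(w^n).
\]
By \eqref{nocancel}, the matrix $I-DB$ is invertible and $\|(I-DB)^{-1}\|\le w^{-c}$. Therefore
\begin{equation}
\label{patch}
\Delta f=\rho_f(\mathbf s)\,\Delta u+O(w^{n-c}).
\end{equation}
By \eqref{equil}, this applies in particular to $f=q_l$, with $\rho_{q_l}=(B\mathbf Y+\mathbf b)_l$. We draw two conclusions.
\begin{enumerate}
\item[(a)] {\it If $\rho_f=0$, then $f$ is constant.} Indeed, \eqref{patch} covers the interval $f(\mathcal C)$ by intervals of total length at most $w^{n-c}$, which tends to zero.
\item[(b)] {\it If $\rho_f\ne0$, then for every $a\in\R$ the image of $\{|f-a|\le w^{n/2}\}$ under each of $u,q_1,\ldots,q_k$ has measure at most $w^{n/2-c}$, uniformly in $a$.} Indeed, take two points of this set in the same patch. Then \eqref{patch} and \eqref{nocancel} give $|\Delta u|\le w^{n/2-c}$, and \eqref{patch} applied to $q_l$ gives $|\Delta q_l|\le w^{n/2-c}$. It remains to sum over the patches.
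\end{enumerate}

Since $q_l$ is not constant, (a) shows that $(B\mathbf Y+\mathbf b)_l\ne0$. The identity $\mathbf Y=D(B\mathbf Y+\mathbf b)$ then gives
\[
s_l=\frac{Y_l}{(B\mathbf Y+\mathbf b)_l},\qquad l=1,\ldots,k.
\]
Hence $Y_1,\ldots,Y_k$ generate the field $\R(s_1,\ldots,s_k)$, which has transcendence degree $k$, and so they are algebraically independent. Thus $\rho_f\ne0$ whenever $(\ba,\alpha_0)\ne0$. If such an $f$ were constant, (b) would force $u$ and all the $q_l$ to be constant, and $\mathcal C$ would be a point. This proves the claim.

\step{Step 4: reduction of the network.}
By Step 3, the coefficients in \eqref{collect} are determined by the function $p_i$. In view of \eqref{direction}, this means the following.
\begin{itemize}
\item If $p_i=q_l$, then the $i$th rows of $\widetilde A$, $C$, and $\widetilde{\bz}$ are the $l$th rows of $B$, $C'$, and $\bb$.
\item If $p_i$ is constant, then the $i$th rows of $\widetilde A$ and $C$ vanish, and $\widetilde\zeta_i=p_i$.
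\end{itemize}
Define an affine map $\iota:\R^k\to\R^N$ by $\iota(\bx)_i:=\xi_l$ in the first case and $\iota(\bx)_i:=\sigma(p_i)$ in the second. Write $W\iota(\bx)=V\bx+\mathbf y^*$. Since $A\iota(\bx)+\bz=\widetilde A\bx+\widetilde{\bz}$ for all $\bx$, the map $\iota$ sends each solution of
\begin{equation}
\label{reduced}
\bx_t=\bs(B\bx_{t-1}+C'\mathbf z_t+\bb),\qquad\mathbf y_t=V\bx_t+\mathbf y^*
\end{equation}
to a solution of \eqref{esn} with the same output. This holds for every input, constant or not.

Call an index {\it visible} if a directed path in the graph of $B$, possibly of length zero, leads from it to the index of a non-zero column of $V$. No edge goes from an invisible index to a visible one. The visible coordinates therefore form a closed system that determines the output. By compactness, each solution of that system extends to a solution of \eqref{reduced}. We discard the invisible indices and keep the same notation. Equations \eqref{equil}--\eqref{nocancel} remain valid, as does the estimate in (b) for $f=q_l$. The system \eqref{reduced} has unique outputs and the same filter as \eqref{esn}.

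It now suffices to prove that $B$ is acyclic. Indeed, the offset $\mathbf y^*$ can be produced by the neurons with constant $p_i$, each given bias $p_i$ and no incoming weights. Together with \eqref{reduced}, and idle neurons if necessary, they then form the network required in (ii).

\step{Step 5: the output detects the solutions of the linearized system.}
Put $J:=DB$. We claim that, for admissible $\mathbf s$, every bounded solution of $\mathbf h_t=J\mathbf h_{t-1}$ on $\mathbb Z_-$ satisfies
\begin{equation}
\label{detect}
\sup_{t\le0}\|V\mathbf h_t\|\ge w^{c}\sup_{t\le0}\|\mathbf h_t\|.
\end{equation}

Let first $\mathbf s\in\mathbb C^k$ be any vector with non-zero entries. Suppose that $J\mathbf r=\mu\mathbf r$ and $V\mathbf r=0$, with $\mu\ne0$ and $\mathbf r\ne0$. Let $S$ be the support of $\mathbf r$. The equations $s_l(B\mathbf r)_l=\mu r_l$ show that $\mathbf r$ belongs to
\[
E_S:=\{\mathbf r\in\mathbb C^S:\ V\mathbf r=0,\ (B\mathbf r)_l=0\text{ for all }l\notin S\},
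\]
and that $s_l=\mu r_l/(B\mathbf r)_l$ for $l\in S$. All indices are visible, so either an edge leaves $S$ or $V$ has a non-zero column with index in $S$. Hence $\dim E_S<|S|$. The vector $(s_l)_{l\in S}$ thus lies in the image of a smooth map defined on an open subset of $\mathbb C\times\mathbb P(E_S)$, which has complex dimension less than $|S|$. That image is a null set in $\mathbb C^S$.

Consequently, for almost every $\mathbf s\in\mathbb C^k$, the matrix $J$ has no non-zero eigenvalue on the invariant subspace $\bigcap_{i=0}^{k-1}\ker VJ^i$. Then $J^k$ vanishes on that subspace, so its rows lie in the span of the rows of $V,VJ,\ldots,VJ^{k-1}$. The rank of a polynomial matrix over $\R(s_1,\ldots,s_k)$ equals its rank at almost every $\mathbf s$. There are therefore fixed matrices $Z_i$ of rational functions such that
\[
J^k=\sum_{i=0}^{k-1}Z_i(\mathbf s)\,VJ^i.
\]
At admissible $\mathbf s$ we have $\|Z_i(\mathbf s)\|\le w^{-c}$ by \eqref{nocancel}. Now $\mathbf h_t=J^k\mathbf h_{t-k}=\sum_iZ_i(\mathbf s)V\mathbf h_{t-k+i}$, which gives \eqref{detect}.

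\step{Step 6: a cycle produces an unstable equilibrium.}
Suppose that $B$ is not acyclic, and let $S_0$ be the vertex set of a shortest cycle. There are no other edges among these vertices, since any such edge would give a shorter cycle. The principal minor $\det B_{S_0}$ is therefore non-zero.

Put $j:=\max S_0$. The range of $q_j$ contains a steep piece, which has length at least $w$. Apply (b) to each $f=q_l$ and each endpoint $a$ of a piece. The points of $\mathcal C$ at which some $q_l$ is within $w^{n/2}$ of an endpoint have an image under $q_j$ of measure at most $w^{n/2-c}<w$. Hence there is a point of $\mathcal C$, with values $u^*$ and $\mathbf q^*$, such that $q_j^*$ lies in a steep piece and each $q_l^*$ is more than $w^{n/2}$ away from all endpoints.

Let $s_l:=\tau'(q_l^*)$. By \eqref{logs} and the choice of $j$, we have $|\prod_{l\in S_0}s_l|>1$. Consider
\[
\chi(\lambda):=\det(I-\lambda J)=\sum_{S\subset\{1,\ldots,k\}}(-\lambda)^{|S|}\det B_S\prod_{l\in S}s_l.
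\]
Among the sets with $\det B_S\ne0$, let $S^*$ maximize $|\prod_{l\in S}s_l|$. The maximum exceeds one, so $S^*\ne\emptyset$. By the comparison of monomials in Step 2,
\[
\chi(\lambda)=\bigl(1+O(1/n)\bigr)(-\lambda)^{|S^*|}\det B_{S^*}\prod_{l\in S^*}s_l
\qquad\text{uniformly for }\tfrac12\le|\lambda|\le2.
\]

This has two consequences. First, Rouch\'e's theorem gives a zero of $\chi$ in $|\lambda|<1/2$. Since $\chi(0)=1$, the matrix $J$ has an eigenvalue $\mu$ with $|\mu|>2$. If $\mathbf r$ is a corresponding eigenvector, a multiple of the real or imaginary part of $(\mu^t\mathbf r)_{t\le0}$ is a real sequence with
\begin{equation}
\label{h}
\mathbf h_t=J\mathbf h_{t-1},\qquad\sup_{t\le0}\|\mathbf h_t\|=w^{2n/3}.
\end{equation}
Second, Cramer's rule gives $\|(I-\lambda J)^{-1}\|\le w^{-c}$ on the annulus $1/2\le|\lambda|\le2$. The Laurent coefficients $G_t$ of $(I-\lambda J)^{-1}$ on this annulus are real matrices, and they satisfy
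\begin{equation}
\label{green}
G_t-JG_{t-1}=\delta_{t0}I,\qquad\|G_t\|\le2^{-|t|}w^{-c},\qquad t\in\mathbb Z.
\end{equation}

\step{Step 7: a second output.}
By \eqref{equil}, the point $\bx^*:=\bs(\mathbf q^*)$ is an equilibrium of \eqref{reduced} for the constant input $u^*\mathbf v$. A sequence $\bx^*+\mathbf e_t$ is a solution for the same input precisely when
\begin{equation}
\label{deviation}
\mathbf e_t=J\mathbf e_{t-1}+\phi(\mathbf e_{t-1}),\qquad\text{where }\phi(\mathbf e):=\bs(\mathbf q^*+B\mathbf e)-\bs(\mathbf q^*)-DB\mathbf e.
\end{equation}
If $\|\mathbf e\|\le2w^{2n/3}$, then $\|B\mathbf e\|\le w^{n/2}$, so each entry of $\mathbf q^*+B\mathbf e$ stays in its piece. By \eqref{rough}, we then have $\|\phi(\mathbf e)\|\le cw^n$.

We solve \eqref{deviation} by the Lyapunov--Perron method. Let $\mathcal K$ be the set of sequences $(\mathbf e_t)_{t\le0}$ with $\|\mathbf e_t\|\le2w^{2n/3}$ for all $t$. It is convex, and it is compact in the product topology. Define
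\[
\Theta(\mathbf e)_t:=\mathbf h_t+\sum_{t'\le0}G_{t-t'}\,\phi(\mathbf e_{t'-1}).
\]
For each $t$ the series converges uniformly on $\mathcal K$, and its sum has norm at most $w^{n-c}$. Thus $\Theta$ is a continuous map of $\mathcal K$ into itself. By the Schauder--Tychonoff theorem it has a fixed point $\mathbf e$, which solves \eqref{deviation} by \eqref{h} and \eqref{green}. Finally, \eqref{detect} gives
\[
\sup_{t\le0}\|V\mathbf e_t\|\ge w^{2n/3+c}-w^{n-c}>0
\]
for large $n$. The constant input $u^*\mathbf v$ therefore has two different outputs. This contradiction shows that $B$ is acyclic and proves (ii).

For (iii), we already know that acyclic networks have the ESP. Conversely, a network with the ESP has unique outputs for the readout $W=I$. If the rows of $C$ are non-zero and distinct, Step 4 shows that no $p_i$ is constant and that no two of them coincide. All indices are visible because $W=I$. Hence $A$ equals $B$ up to a relabeling, and it is acyclic.\quad$\blacksquare$

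\bigskip

The theorem gives lower bounds on the size of approximating networks. Let $E_N^\sigma(U)$ be the infimum of $\vertiii{U-U_{\rm ESN}}_\infty$ over all the networks \eqref{esn} with activation $\sigma$, $N$ neurons, and the ESP. There is no restriction on the weights.

\begin{corollary}[Optimality of the delay line and sharpness of the Lipschitz threshold]
\label{cor}
Let $d=m=1$, $M>0$, and $N\ge1$.
\begin{enumerate}
\item[\rm(i)] If $\sigma\in\mathcal R$ and $H_U(\mathbf z)=\sum_{j\ge0}a_jz_{-j}$ with $\sum_j|a_j|<\infty$, then
\[
M\sum_{j\ge N}|a_j|\ \le\ E_N^\sigma(U)\ \le\ M\sum_{j\ge N-1}|a_j|.
\]
\item[\rm(ii)] The neuron $x_t=\tanh(x_{t-1}+z_t)$, $y_t=x_t$, defines a fading memory filter $U$. For every $\sigma\in\mathcal R$,
\[
E_N^\sigma(U)\ge(N+\coth^2M)^{-1/2}.
\]
\item[\rm(iii)] If $\sigma$ is bounded, non-constant, and Lipschitz, and $H_U(\mathbf z)=\sum_{j\ge0}\gamma^jz_{-j}$ with $0<\gamma<1$, then $E_2^\sigma(U)=0$. In particular, the conclusion of Theorem~\ref{main}{\rm(ii)} fails for $\sigma$.
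\end{enumerate}
\end{corollary}

\noindent{\bf Proof.\ }
Let $\sigma\in\mathcal R$. By Theorem~\ref{main}(ii), a network with $N$ neurons and the ESP has the same output at time zero for any two inputs that agree for $-N<t\le0$. Hence
\begin{equation}
\label{lower}
E_N^\sigma(U)\ge\tfrac12|H_U(\mathbf z)-H_U(-\mathbf z)|\qquad\text{whenever }z_t=0\text{ for }-N<t\le0.
\end{equation}

(i) The lower bound follows by taking $z_{-j}=M\operatorname{sign}a_j$ for $j\ge N$. For $N=1$ the upper bound is given by the zero filter, so let $N\ge2$. Take a staircase as in \eqref{rough}, and let $p$ be the midpoint of a piece with slope $s$. The function
\[
\psi(x):=\frac{\sigma(p+w^2x)-\sigma(p)}{w^2s}
\]
is within $2w^{n-3}$ of the identity for $|x|\le1/(2w)$. Consider the chain
\[
e^j_t=\psi(e^{j+1}_{t-1}+a_jz_t),\qquad j=0,\ldots,N-2,\qquad e_t^{N-1}:=0.
\]
As $n\to\infty$, the output $e^0_t$ tends to $\sum_{j\le N-2}a_jz_{t-j}$, uniformly on $K_M$. Each of $e^0,\ldots,e^{N-2}$ is an affine function of one neuron of an acyclic network. One additional constant neuron supplies the offset in the readout.

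(ii) We have $|\tanh x-\tanh x'|\le2\tanh(|x-x'|/2)$, and the iterates of $h\mapsto2\tanh(h/2)$ tend to zero uniformly on $[0,2]$. Initial states are thus forgotten uniformly in the input, which gives the ESP and the fading memory property. Let $z_{-N}=M$ and let all the other entries of $\mathbf z$ vanish. Then $x_{-N}=\tanh M$ and $x_t=\tanh x_{t-1}$ for $t>-N$. Since $\coth^2x\le1+x^{-2}$, we obtain $x_0^{-2}\le N+\coth^2M$. The filter is odd, so \eqref{lower} gives the claim.

(iii) Let $L_\sigma=\operatorname{ess\,sup}|\sigma'|>0$, and choose a point of differentiability $p$ with $|\sigma'(p)|>\gamma L_\sigma$. The functions
\[
\psi_\eta(x):=\frac{\sigma(p+\eta x)-\sigma(p)}{\eta\,\sigma'(p)}
\]
have Lipschitz constant $\ell:=L_\sigma/|\sigma'(p)|<1/\gamma$. They tend to the identity uniformly on compact sets as $\eta\to0$. The recursion $e_t=\psi_\eta(\gamma e_{t-1}+z_t)$ is a bounded contraction. It is realized with the ESP by one neuron with a loop and one constant neuron. The target satisfies $y_t=\gamma y_{t-1}+z_t$ and $|y_t|\le M/(1-\gamma)$, and
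\[
|e_t-y_t|\le\gamma\ell\,|e_{t-1}-y_{t-1}|+|\psi_\eta(y_t)-y_t|.
\]
Taking suprema shows that the error tends to zero with $\eta$. In contrast, every filter that depends only on the last two inputs is at distance at least $M\gamma^2/(1-\gamma)$ from $U$.\quad$\blacksquare$

\bigskip

If \eqref{omega} fails, then every element of $\mathcal B_\omega$ is Lipschitz. By Corollary~\ref{cor}(iii), condition \eqref{omega} is therefore exactly the threshold for Theorem~\ref{main}(ii). The lower bounds depend on exact uniqueness: the two outputs found in Step 7 are very close to each other, and nothing is claimed about networks whose outputs are only approximately unique.

\end{document}
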